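# Approximating Homomorphism-Closed MSO Queries on Probabilistic Databases: Quasi-Polynomial Time or W[1]-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of multiplicatively approximating the probability of a Boolean query on a tuple-independent database. We consider all queries that are closed under homomorphisms and definable in monadic second-order logic (MSO), over arbitrary signatures. They include regular path queries, their conjunctions, and monadic Datalog. We classify each query by the treewidth of a canonical family of its models, the *prime witnesses*.

If this treewidth is unbounded, then approximation is W[1]-hard, even within an exponential factor. If it is bounded, then there is a randomized approximation scheme whose running time is $N^{O(\log N)}$ in the number $N$ of facts. There is moreover an FPRAS if the prime witnesses have bounded pathwidth, or if they have bounded treewidth and the most likely world of the database has inverse-polynomial probability. On the latter databases, bounded treewidth thus characterizes the existence of an FPRAS, assuming that the clique problem has no randomized fixed-parameter algorithm. On arbitrary databases, we leave open whether bounded treewidth always gives an FPRAS.

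## 1 Introduction

A *tuple-independent database* (TID) is a set of facts, each present independently with a given probability. For a fixed Boolean query $Q$, the problem $\mathrm{PQE}(Q)$ asks for the probability that $Q$ holds in an input TID. Exact computation is well understood. Each union of conjunctive queries (UCQ) is tractable or #P-hard [DS12], and on binary signatures every other homomorphism-closed query is #P-hard [AC22].

Much less is known about approximation. Every UCQ has a fully polynomial-time randomized approximation scheme (FPRAS) [KLM89], but recursion quickly leads to network reliability [JL12]. Amarilli, van Bremen, Gaspard and Meel [AvBGM25] showed that some regular path queries (RPQs) are equivalent to two-terminal reliability, whereas $aa(b^8a)^*a$ has no FPRAS unless $\mathsf{RP}=\mathsf{NP}$. They asked what separates approximable RPQs from the others, and they raised the extension of their study to recursive queries and to arbitrary signatures. Since then, Feng, Fu and Guo [FFG26] have found an FPRAS for two-terminal reliability, and Chen and Liu [CL26] one for disjoint linkages. To our knowledge, no general criterion has been given.

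**Main Results.** We give a criterion that applies to all homomorphism-closed MSO queries. These include unions of conjunctive two-way RPQs, monadic Datalog, complements of finite-template constraint satisfaction problems, and ontology-mediated queries in $\mathcal{ALC}$ [BtCLW14].

A *prime witness* of $Q$ is a model of $Q$ that stops being one when we delete facts or split elements into several copies (Definition 3.1). For instance, the prime witnesses of the RPQ $ab^*c$ are paths.

**Result 1.1** (Theorem 3.4). *Let $Q$ be a decidable homomorphism-closed query whose prime witnesses have unbounded treewidth. For every constant $c$, approximating $\mathrm{PQE}(Q)$ within a factor $2^{N^c}$ on TIDs with $N$ facts is W[1]-hard.*

For MSO queries, the absence of this obstruction is enough to obtain an approximation scheme. Let $\kappa$ denote the inverse of the probability of the most likely world of a TID.

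**Result 1.2** (Theorem 7.1). *Let $Q$ be a homomorphism-closed MSO query whose prime witnesses have bounded treewidth. Then $\mathrm{PQE}(Q)$ has a quasi-polynomial-time randomized approximation scheme, and it has an FPRAS on TIDs with polynomially bounded $\kappa$. If the prime witnesses have bounded pathwidth, then it has an FPRAS on all TIDs.*

| Prime witnesses | TIDs with $\kappa\le\mathrm{poly}(N)$ | All TIDs |
|---|---|---|
| bounded pathwidth | FPRAS | FPRAS |
| bounded treewidth | FPRAS | scheme in time $N^{O(\log N)}$ |
| unbounded treewidth | W[1]-hard | W[1]-hard |

*Table 1. Approximability of homomorphism-closed MSO queries.*

TIDs with small $\kappa$ are those whose facts are mostly very likely or very unlikely. The query probability can still be exponentially small on them, so naive sampling does not apply. On these TIDs, Table 1 is a dichotomy for the existence of an FPRAS. On arbitrary TIDs it falls short of one, because of the logarithmic exponent in the middle row. We also do not claim that the criterion is decidable.

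**Techniques and Earlier Work.** The treewidth of minimal solutions was used for optimization problems by Feldmann and Marx [FM16], and a related width bound by Amarilli, Groz and Wein [AGW25]. We define minimality through edge-injective homomorphisms, studied for counting in [CDR17]. Hardness then follows from Grohe's theorem [Gro07].

For the upper bounds, Courcelle's theorem [Cou90] gives a monotone provenance circuit that is *read-1* in the sense of Jukna [Juk23]: every satisfying world has *some* proof that repeats no fact. Such circuits need not be decomposable, so the FPRASes for automata and DNNFs [ACJR21, MdC24] do not apply to them directly. We give two algorithms.

The first handles read-1 branching programs. It uses a Markov chain with learned weights, in the tradition of [JSV04]. We analyze it by a flow [Sin92] built from Knothe–Rosenblatt couplings [Ros52]. As in [LMRRW24], we need only local stationarity, and not rapid mixing. The second algorithm handles read-1 circuits when $\kappa$ is small, and adapts the dependent sampling of Meel and de Colnet [MdC24].

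**Consequences.** Under the same complexity assumption, the criterion also characterizes the homomorphism-closed MSO queries for which a smallest satisfying subinstance can be found in polynomial time. Our first algorithm further settles the two cases left open in the combined-complexity table of [AvBGM25].

**Paper Structure.** Section 2 gives preliminaries. Section 3 introduces prime witnesses and proves hardness. Section 4 constructs the provenance representations, and Sections 5 and 6 give the two algorithms. Section 7 assembles the results and Section 8 concludes.

## 2 Preliminaries

**Instances and Queries.** Fix a finite relational signature with arities between $1$ and $r$. An *instance* $I$ is a finite set of facts, and $\mathrm{dom}(I)$ is the set of elements occurring in them. The *treewidth* and *pathwidth* of $I$ are those of its Gaifman graph.

A *query* $Q$ is a class of instances, called its *models*. It is *homomorphism-closed* if, whenever $I\models Q$ and $I$ has a homomorphism to $I'$, we have $I'\models Q$. We assume that the empty instance is not a model, as otherwise $Q$ is trivial. An *MSO query* is defined by a sentence that may quantify over sets of elements and over sets of facts.

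**Probabilistic Query Evaluation.** A TID is an instance $I$ with a rational probability $p_x$ for each fact $x$. We write $N=|I|$ and
$$\kappa=\prod_{x\in I}\max(p_x,1-p_x)^{-1}.$$
The *random world* $W\subseteq I$ contains each fact $x$ independently with probability $p_x$. The problem $\mathrm{PQE}(Q)$ asks for $\Pr[W\models Q]$. A *randomized approximation scheme* takes an additional input $0<\epsilon<1$ and returns this value up to a factor $1\pm\epsilon$, with probability at least $3/4$. It is an *FPRAS* if its running time is polynomial in the input size and $1/\epsilon$.

Our conditional statements use the following randomized form of $\mathsf{FPT}\ne\mathsf{W[1]}$.

**Hypothesis (W).** *No bounded-error randomized algorithm decides whether a graph $G$ has a $k$-clique in time $f(k)\cdot\mathrm{poly}(|G|)$, for any computable $f$.*

An event is *increasing* if it is closed under taking supersets. *Harris's inequality* [Har60] states that $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$ for increasing events $A,B$ of a random world.

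**Circuits and Programs.** A *circuit* has input gates labelled by variables, binary $\vee$- and $\wedge$-gates, and an output gate. A *proof* of a gate is a tree obtained by unfolding the circuit from that gate, keeping one child of each $\vee$-node and both children of each $\wedge$-node. It *reads* the variables at its leaves.

A *program* is a directed acyclic graph with a source $s$ and a sink $t$, in which some edges are labelled by variables. A *proof* of a node $v$ is a path from $v$ to $t$, and it reads the labels of its edges. The source plays the role of the output.

In both cases, the *length* of a proof is the number of variables that it reads, with multiplicity. A proof is *valid* in a set $W$ if it only reads variables of $W$, and $W$ *satisfies* a gate or node that has a proof valid in $W$.

A circuit or program is *read-1* if, in every $W$ satisfying the output, the output has a valid proof that reads no variable twice. Nothing is required of the other proofs, nor of the other gates or nodes.

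**Lemma 2.1.** *In a read-1 circuit or program, a shortest proof of the output among those valid in $W$ reads no variable twice.*

*Proof.* Let $\beta$ be the set of variables that it reads. Then $\beta$ satisfies the output, so there is a proof of length at most $|\beta|$ that is valid in $\beta\subseteq W$. Hence the shortest proof has length $|\beta|$. ∎

## 3 Prime Witnesses and Hardness

Throughout this section, $Q$ is homomorphism-closed. A homomorphism is *fact-injective* if it maps distinct facts to distinct facts. It may still identify elements.

**Definition 3.1.** A model $M$ of $Q$ is a *prime witness* if every fact-injective homomorphism from a model of $Q$ to $M$ is an isomorphism.

Inclusions are fact-injective, so no proper subinstance of a prime witness is a model.

**Lemma 3.2.** *Every model $I$ of $Q$ receives a fact-injective homomorphism from a prime witness.*

*Proof.* Consider the models that have a fact-injective homomorphism to $I$, such as $I$ itself. Choose one, $M$, with the fewest facts and, subject to this, the most elements. Let $g\colon M'\to M$ be fact-injective with $M'\models Q$. By composition, $M'$ is also among the models considered. Thus $|M'|=|M|$, so $g$ is bijective on facts and surjective on elements. As $M'$ has no more elements than $M$, the map $g$ is an isomorphism. ∎

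The following observation is convenient in examples. If every model receives a fact-injective homomorphism from a model in some class $\mathcal K$, then $\mathcal K$ contains all prime witnesses up to isomorphism.

**Example 3.3.** All three rows of Table 1 occur.

(a) For the RPQ $ab^*c$, we can take $\mathcal K$ to be the paths labelled $ab^ic$. For non-2-colourability, we can take the oriented odd cycles, including the loop. Both classes have bounded pathwidth.

(b) Let $Q_1$ ask whether $\mathit{Root}(x)\wedge T(x)$ holds for some $x$, under the rules $T(x)\leftarrow \mathit{Leaf}(x)$ and $T(x)\leftarrow \mathit{Node}(x,y,z),T(y),T(z)$. Consider the pyramid $M$ with root $(0,0)$, leaves $(h,j)$ for $0\le j\le h$, and facts $\mathit{Node}((i,j),(i+1,j),(i+1,j+1))$ for $0\le j\le i<h$. Suppose that a model $M'$ maps fact-injectively to $M$. A derivation in $M'$ maps to the unique derivation in $M$. So $M'$ has exactly one fact above each fact of $M$, and the derivation forces all occurrences above an element of $M$ to coincide. Thus pyramids are prime, and their treewidth is unbounded.

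(c) Call $y$ and $z$ children of $x$ when $\mathit{Node}(x,y,z)$ holds. Let $Q_2$ ask whether, in some such fact, $y$ and $z$ have a common descendant (possibly $y$ or $z$ itself). Taking shortest descending paths shows that $Q_2$ is witnessed fact-injectively by cyclic chains of $\mathit{Node}$-facts. If $Q_2$ fails, then every derivation for $Q_1$ is an embedded binary tree. So the prime witnesses of $Q_1\vee Q_2$ have bounded treewidth. By the argument of (b), they include all complete binary trees, whose pathwidth is unbounded.

We now prove hardness. We use Grohe's theorem [Gro07]: if $\mathcal C$ is a recursively enumerable class of structures of bounded arity whose cores have unbounded treewidth, then deciding whether $A\in\mathcal C$ has a homomorphism to a given structure $B$ is W[1]-hard, parameterized by $A$.

**Theorem 3.4.** *Let $Q$ be a decidable homomorphism-closed query whose prime witnesses have unbounded treewidth, and let $c\ge1$ be an integer. Under (W), no randomized polynomial-time algorithm approximates $\mathrm{PQE}(Q)$ within a factor $2^{N^c}$, even on TIDs with $\kappa\le2$. Nor does any such algorithm find a smallest subinstance satisfying $Q$.*

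*Proof.* Primality of $M$ is decidable, as only instances with at most $|M|$ facts need to be examined. For a prime witness $M$, let $M^\sharp$ be obtained by giving each fact $f$ its own relation symbol $R_f$. Then $M^\sharp$ is a core with the same treewidth as $M$. So Grohe's theorem applies to the class of the structures $M^\sharp$.

Given $M^\sharp$ and a structure $B$, let $m=|M|$ and build
$$I=\bigl\{R\bigl((a_1,b_1),\dots,(a_j,b_j)\bigr)\;:\;f=R(a_1,\dots,a_j)\in M,\ R_f(b_1,\dots,b_j)\in B\bigr\}.$$
The first projection is a homomorphism from $I$ to $M$. If $J\subseteq I$ satisfies $Q$, then so does its image, which must therefore be all of $M$. Hence $|J|\ge m$.

If $|J|=m$, then the projection is fact-injective on $J$, so it is an isomorphism. Its inverse, followed by the second projection, is a homomorphism from $M^\sharp$ to $B$. Conversely, such a homomorphism yields a copy of $M$ in $I$. Thus $M^\sharp$ maps to $B$ iff $I$ has a satisfying subinstance with $m$ facts. This proves the last claim.

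Now give every fact the probability $p=2^{-2N^c-N-2}$, so that $\kappa\le2$. If $M^\sharp$ maps to $B$, then the query has probability at least $p^m$. Otherwise, by a union bound, its probability is at most $2^Np^{m+1}=2^{-2N^c-2}p^m$. An approximation within a factor $2^{N^c}$ separates the two cases. ∎

## 4 Read-1 Provenance

We next turn a bound on the treewidth of the prime witnesses into a read-1 representation of the provenance. We first recall the algebraic form of Courcelle's theorem.

Fix $w$. A *term* describes an instance in which some elements, the *ports*, carry distinct names from $\{0,\dots,w\}$. There are three constructs:

- a leaf $R(i_1,\dots,i_j)$ describes a single fact on ports;
- $\tau_1\oplus\tau_2$ takes a disjoint union and identifies ports with the same name;
- $\mathrm{fg}_i(\tau)$ turns port $i$ into an ordinary element.

For every MSO query $Q$, some deterministic bottom-up tree automaton accepts exactly the terms whose value satisfies $Q$ [Cou90]. We may assume that each state $q$ determines the set $S_q$ of port names.

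Every non-empty instance $M$ of treewidth at most $w$ is the value of a term of size at most $(r+2)|M|$ with exactly one leaf per fact. Indeed, name the elements so that names are distinct within each bag of a rooted decomposition, and assign each fact to a bag containing its elements. Going bottom-up, join the terms of the children and the facts of the current bag, then forget the elements absent from the parent bag. For a path decomposition, we can join the facts one at a time, so that every $\oplus$ has a leaf as one argument.

**Proposition 4.1.** *Let $Q$ be a homomorphism-closed MSO query whose prime witnesses have bounded treewidth. Given an instance $I$ with $N$ facts, we can construct the following, each satisfied exactly by the sets $W\subseteq I$ with $W\models Q$:*

1. *a read-1 circuit, in polynomial time;*
2. *a read-1 program, in time $N^{O(\log N)}$;*
3. *a read-1 program, in polynomial time, if the prime witnesses have bounded pathwidth.*

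*Proof.* Let $w$ bound the treewidth (the pathwidth in case 3), and take the automaton above. For each state $q$, map $a\colon S_q\to\mathrm{dom}(I)$, and $1\le h\le(r+2)N$, create a gate $(q,a,h)$. It is the disjunction of:

- the variable $R(a(i_1),\dots,a(i_j))$, for each leaf $R(i_1,\dots,i_j)$ with state $q$, provided that this fact is in $I$;
- if $h>1$, the conjunction $(q_1,a|_{S_{q_1}},h-1)\wedge(q_2,a|_{S_{q_2}},h-1)$, for each transition $q_1\oplus q_2\to q$;
- if $h>1$, the gate $(q',a[i\mapsto d],h-1)$, for each transition $\mathrm{fg}_i(q')\to q$ and each $d\in\mathrm{dom}(I)$.

The output is the disjunction of all gates whose state is accepting. We remove the gates that have no proof and make the disjunctions binary. (If the output has no proof, the provenance is the constant $0$.)

By induction, the proofs of $(q,a,h)$ correspond to the terms of height at most $h$ with state $q$, together with a homomorphism from their value to $I$ that maps the ports according to $a$. The proof reads the images of the leaves of the term.

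If $W$ satisfies the output, then some model of $Q$ maps to $W$, so $W\models Q$. Conversely, let $W\models Q$. By Lemma 3.2, a prime witness $M$ maps fact-injectively to $W$, and so $|M|\le N$. A term for $M$ gives a proof that is valid in $W$ and reads no variable twice. This proves (1).

For $d\ge1$, define a program whose nodes are the stacks of at most $d$ gates. The source is the stack containing the output, and the sink is the empty stack. Unlabelled edges replace a top $\vee$-gate by one of its inputs, or a top $\wedge$-gate by both inputs in either order. An edge labelled $x$ pops a top input gate labelled $x$. The program is acyclic: numbering gates topologically, the sum of $3^g$ over the gates $g$ of the stack decreases along edges.

Every source-to-sink path traverses a proof of the circuit and reads its leaves. Conversely, a proof with at most $N$ leaves can be traversed with $d\le1+\log_2N$, by treating the smaller subtree first. This gives (2). In case 3, every $\wedge$-node of the proof constructed above has a subtree with a single leaf, so $d=2$ suffices. ∎

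## 5 Approximating Read-1 Programs

**Theorem 5.1.** *There is an FPRAS for the probability that a random world satisfies a given read-1 program.*

The proof occupies the rest of this section.

**Reduction to Fair Coins.** Delete the edges whose variable has probability $0$, and unlabel those whose variable has probability $1$. Round each of the $N$ other probabilities down to a dyadic number, with relative error at most $\epsilon/(2N)$. This amounts to discarding each variable of the world with probability at most $\epsilon/(2N)$, so it changes the answer by a factor between $1-\epsilon/2$ and $1$.

Let $x$ have probability $0.b_1\dots b_j$ in binary, with $b_j=1$. On fresh fair variables, the formula $z_1\circ_1(z_2\circ_2(\cdots z_j))$ has this probability, where $\circ_i$ is $\vee$ if $b_i=1$ and $\wedge$ otherwise. Replace every edge labelled $x$ by the series-parallel program of this formula, always with the same variables $z_i$. The program remains read-1.

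We thus assume that $W$ is a uniform subset of $\{1,\dots,k\}$, that $s\neq t$, and that every node lies on a path from $s$ to $t$. Let $S$ be the least power of two that bounds $k+1$ and the numbers of nodes and edges.

For a node $v$, let $F_v$ be the event that $W$ satisfies $v$, and let $P_v=\Pr[F_v]\ge2^{-k}$. Let $O_v$ be the event that some path from $s$ to $v$ has all its labels in $W$. Since $O_v\cap F_v\subseteq F_s$, Harris's inequality gives
$$\Pr[O_v]\,P_v\le P_s.\tag{1}$$

**Thinning.** Let $U_1,\dots,U_k$ be uniform in $[0,1]$, independent of each other and of $W$. Write $W_{<y}$ for the restriction of $W$ to the variables before $y$. For an increasing event $A$ and $W\in A$, define
$$T_A(W)=\Bigl\{y\in W\;:\;U_y\le\frac{\Pr[A\mid W_{<y}]}{\Pr[A\mid W_{<y},\,y\in W]}\Bigr\}.$$
The ratio is at most $1$ because $A$ is increasing. It equals $1$ if $A$ does not depend on $y$.

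By Bayes' rule, conditionally on $A$, $W_{<y}$ and $U_1,\dots,U_{y-1}$, the variable $y$ belongs to $T_A(W)$ with probability exactly $1/2$. In particular, $T_A(W)$ is uniform conditionally on $A$. The next lemma lets us pass from one thinning to another, one variable at a time.

**Lemma 5.2.** *Let $C\subseteq A$ be non-empty increasing events and $0\le j\le k$. For $W\in C$, let $H_j^{A,C}(W)$ agree with $T_A(W)$ on the variables $1,\dots,j$ and with $T_C(W)$ on the others. For every set $Z$,*
$$\Pr\bigl[W\in C\text{ and }H_j^{A,C}(W)=Z\bigr]\le2^{-k}\Pr[A].$$

*Proof.* The first $j$ coordinates of $T_A(W)$ depend only on $W_{\le j}$ and $U_1,\dots,U_j$. Conditionally on these and on $C$, the last $k-j$ coordinates of $T_C(W)$ are uniform. So the probability equals
$$2^{-(k-j)}\Pr\bigl[W\in C,\ T_A(W)_{\le j}=Z_{\le j}\bigr].$$
Replacing $C$ by $A$ can only increase this, and yields $2^{-(k-j)}\cdot2^{-j}\Pr[A]$. ∎

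**A Flow from the Source to the Sink.** A *state* is a pair $(v,Z)$ with $Z\in F_v$. Two states are *adjacent* if they differ only in the node, or only in one variable.

**Lemma 5.3.** *There is a random sequence of states, with consecutive states equal or adjacent and with at most $2S^2$ steps, such that:*

1. *it starts at $(s,W)$ with $W$ uniform in $F_s$;*
2. *it ends at $(t,Z)$ with $Z$ uniform;*
3. *the expected number of occurrences of any state $(v,Z)$ is at most $4S^22^{-k}/P_v$.*

*Proof.* Order the proofs of each node by length, breaking ties lexicographically on their sequences of edges. For $W\in F_v$, call *canonical* the least proof of $v$ valid in $W$, and let $\beta_v(W)$ be the set that it reads. Suffixes of canonical proofs are canonical. Moreover,
$$\beta_v(W)\subseteq Z\subseteq W\quad\text{implies}\quad\beta_v(Z)=\beta_v(W).\tag{2}$$

Draw $W$ uniformly from $F_s$ and follow the canonical proof of $s$, which reads no variable twice by Lemma 2.1. The sequence starts at $(s,W)$ and has one block for each edge $e=(u,v)$ of this path. With $\beta=\beta_v(W)$, define the increasing events
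$$A=\{X:X\setminus\beta_u(W)\in O_u\},\qquad B=\{X:X\setminus\beta\in O_v\}.$$
Let $C=\{X\in A:x\in X\}$ if $e$ has a label $x$, and let $C=A$ otherwise.

Since no variable is read twice, we have $W\in C$ and $x\notin\beta$. Hence $C\subseteq A\cap B$, and none of the three events depends on the variables of $\beta$. As $A$ does not depend on $x$ either,
$$\Pr[A]\le2\Pr[C]\le2\Pr[B]\le2\Pr[O_v].\tag{3}$$

The block of $e$ consists of $2k+2$ states with node $v$, whose sets are
$$T_A(W)=H_k^{A,C}(W),\ \dots,\ H_0^{A,C}(W),\ H_0^{B,C}(W),\ \dots,\ H_k^{B,C}(W)=T_B(W).$$
We use the same $U_1,\dots,U_k$ in all blocks. All these sets lie between $\beta$ and $W$, so they belong to $F_v$. Consecutive sets differ in at most one variable.

The event $A$ of a block is the event $B$ of the preceding block, so passing between blocks only changes the node. In the first block, $A$ is the sure event and $T_A(W)=W$. In the last block, $B=F_s$, so the final set is uniform.

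It remains to prove item 3. For $v=s$, the state can only occur at the start, with probability $2^{-k}/P_s$. Otherwise, fix $(v,Z)$, an edge $e$ entering $v$, and a position in its block. If $(v,Z)$ occurs there, then $\beta=\beta_v(Z)$ by (2). Thus the events $A,B,C$ are determined by $Z$ and $e$. By Lemma 5.2, (3) and (1), this occurrence has probability at most
$$\frac{2\cdot2^{-k}\Pr[O_v]}{P_s}\le\frac{2\cdot2^{-k}}{P_v}.$$
Summing over at most $S$ edges and $2S$ positions concludes the proof. ∎

**The Markov Chain.** Choose positive weights $w_v$ with $w_t=1$, and let $\pi(v,Z)=2^{-k}w_v$. We do not normalize $\pi$. From a state $\xi$, the chain proposes each adjacent state $\xi'$ with probability $1/(4S)$ and accepts it with probability $\min(1,\pi(\xi')/\pi(\xi))$. Otherwise it stays at $\xi$. Its transition matrix $K$ is reversible for $\pi$. It stays in place with probability at least $1/2$, so its eigenvalues lie in $[0,1]$.

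We start at $(t,Z)$ with $Z$ uniform and run $T$ steps. Let $a_v$ be the probability that the final node is $v$. Call the weights *safe* if $w_vP_v\ge1/(8S)$ for all $v$.

**Lemma 5.4.** *We always have $a_v\le w_vP_v$. If the weights are safe, then*
$$\Bigl|\frac{a_s}{w_sP_s}-a_t\Bigr|\le\frac{16S^3}{\sqrt T}.$$

*Proof.* Let $\mathbf 1_t$ be the indicator of the states with node $t$, and let $h=K^T\mathbf 1_t$. By reversibility, the final distribution is $\pi h$. Since $0\le h\le1$, the first claim follows.

Let $c(\xi,\xi')=\min(\pi(\xi),\pi(\xi'))/(4S)$. Summing over unordered adjacent pairs,
$$\mathcal E:=\sum c(\xi,\xi')\bigl(h(\xi)-h(\xi')\bigr)^2=\bigl\langle\mathbf 1_t,K^{2T}(\mathrm{Id}-K)\mathbf 1_t\bigr\rangle_\pi\le\frac1{2T}.$$
Here we used $\langle\mathbf 1_t,\mathbf 1_t\rangle_\pi=1$ and $\lambda^{2T}(1-\lambda)\le1/(2T)$ for $\lambda\in[0,1]$.

In the sequence of Lemma 5.3, the expectation of $h$ is $a_s/(w_sP_s)$ at the first state and $a_t$ at the last. By safety, each state $\xi$ occurs at most $32S^3\pi(\xi)$ times in expectation. An adjacent pair is crossed at most twice per occurrence of either of its states, hence at most $256S^4c(\xi,\xi')$ times in expectation. By the Cauchy–Schwarz inequality, the squared difference of the two expectations is at most $2S^2\cdot256S^4\,\mathcal E\le256S^6/T$. ∎

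*Proof of Theorem 5.1.* Let $\eta=\epsilon/(100S)$ and $T=\lceil(16S^3/\eta)^2\rceil$. Start with $w_v=2^k$ for all $v\ne t$; these weights are safe. In each round, use independent runs of the chain to compute estimates $\hat a_v$ within $\eta$ of $a_v$, for all $v$. If $\hat a_v\ge1/(2S)$ for some $v\ne t$, halve $w_v$ and start a new round. Otherwise, return $\hat a_s/(w_s\hat a_t)$.

Suppose that all estimates are accurate. When $w_v$ is about to be halved, we have $w_vP_v\ge a_v\ge1/(4S)$. So the weights remain safe. In particular $w_v\ge1/(8S)$, and there are at most $S(k+\log_28S)+1$ rounds. We abort beyond this number. By Hoeffding's inequality, polynomially many runs per round make all estimates accurate with probability at least $3/4$.

In the last round, $a_v\le3/(4S)$ for $v\ne t$, so $a_t\ge1/4$. Let $b=a_s/(w_sP_s)$. Lemma 5.4 gives $|b-a_t|\le\eta$, so $b\ge1/5$ and $a_s\ge1/(40S)$. The returned value is
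$$P_s\cdot\frac{\hat a_s}{a_s}\cdot\frac{b}{a_t}\cdot\frac{a_t}{\hat a_t}.$$
The three ratios are within $40S\eta$, $4\eta$ and $5\eta$ of $1$, respectively, so their product is within $\epsilon$ of $1$. Rescaling $\epsilon$ absorbs the rounding error. ∎

## 6 Approximating Read-1 Circuits

We now work directly with circuits, which avoids the quasi-polynomial cost of Proposition 4.1(2) when $\kappa$ is small.

**Theorem 6.1.** *The probability that a random world satisfies a given read-1 circuit has a randomized approximation scheme whose running time is polynomial in the input size, $\kappa$, and $1/\epsilon$.*

**Removing the Likely Variables.** Let $P$ be the desired probability. Call a variable *likely* if its probability exceeds $1/2$. Let $P(V)$ be the probability of satisfaction given that $V$ is the set of likely variables present. All likely variables are present with probability at least $1/\kappa$, so $P(V)\le\kappa P$ for every $V$ by monotonicity. Thus $\mathbb E[P(V)^2]\le\kappa P^2$, and it suffices to approximate $P(V)$ for $O(\kappa/\epsilon^2)$ random sets $V$. We use medians to make all these approximations succeed together.

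Substituting constants for variables and propagating them preserves the read-1 property. So we assume that the circuit has $n$ gates, has no constants, and that $0<p_x\le1/2$ for all $x$. For a set $\beta$, write $p^\beta=\prod_{x\in\beta}p_x$. Then $p^\beta\le\kappa\Pr[W=\beta]$, so every event $A$ satisfies
$$\sum_{\beta\in A}p^\beta\le\kappa\Pr[A].\tag{4}$$
Let $P_g$ be the probability that gate $g$ is satisfied, and let $o$ be the output.

**Canonical Proofs.** We define the *canonical proof* of a gate in a satisfying set $W$ recursively. At an $\wedge$-gate, take the canonical proofs of both inputs. At an $\vee$-gate, take the satisfied input with the shorter canonical proof, preferring the first in case of a tie. This is a shortest valid proof. By induction, it is unchanged when we remove from $W$ variables that it does not read.

Let $\Gamma_g$ be the family of sets $\beta$ such that the canonical proof of $g$ in $\beta$ reads each variable of $\beta$ exactly once. Membership in $\Gamma_g$ can be tested in polynomial time.

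For $\beta\in\Gamma_g$, no gate occurs twice in this proof, because the two occurrences would have identical subtrees. So the proof has at most $n$ nodes. We identify each node with the pair $(g',\beta')$ of its gate and the set read below it. Then $\beta'\in\Gamma_{g'}$, and the pair determines its subtree.

Let $Y$ be an independent random world. Let $\chi(\gamma)\in\{0,1\}$ indicate that the canonical proof of $o$ in $\gamma\cup Y$ reads exactly the set $\gamma$. Partitioning the satisfying worlds by their canonical proofs and using Lemma 2.1, we get
$$P=\sum_{\gamma\in\Gamma_o}p^\gamma\,\mathbb E[\chi(\gamma)].\tag{5}$$

**The Estimator.** Choose positive *rates* $\rho_g$. For $\beta\in\Gamma_g$, define recursively
$$q(g,\beta)=\min\bigl(q^-(g,\beta),\ \rho_g\,p^\beta\bigr),$$
where $q^-(g,\beta)$ is the product of $q$ over the children of the node $(g,\beta)$, and is $1$ at a leaf.

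A *run* builds pools $L_g\subseteq\Gamma_g$ bottom-up. A set $\beta\in\Gamma_g$ is a *candidate* if the sets of all children of $(g,\beta)$ are in their pools. We find the candidates by testing the sets in the input pools and their pairwise unions. Each candidate enters $L_g$ with probability $q(g,\beta)/q^-(g,\beta)$, using an independent coin for each pair $(g,\beta)$.

Thus $\beta\in L_g$ iff the coins of all nodes in its proof succeed, which has probability $q(g,\beta)$. The run returns
$$X=\sum_{\gamma\in L_o}\frac{p^\gamma\chi(\gamma)}{q(o,\gamma)},$$
and $\mathbb E[X]=P$ by (5). Call the rates *safe* if $\rho_gP_g\ge n$ for all $g$.

**Lemma 6.2.** *If the rates are safe, then $\mathbb E[X^2]\le3\kappa^2P^2$.*

*Proof.* We first show by induction that
$$q(g,\beta)\ge\min\bigl(1,\ n\,p^\beta/P_g\bigr).\tag{6}$$
The term $\rho_gp^\beta$ satisfies this bound by safety, so we consider $q^-$. If $g$ is an $\vee$-gate with chosen input $g'$, it suffices to note that $P_g\ge P_{g'}$. If $g$ is an $\wedge$-gate with children $(g_1,\beta_1)$ and $(g_2,\beta_2)$, let $x_i=p^{\beta_i}/P_{g_i}\le1$. Then $\min(1,nx_1)\min(1,nx_2)\ge\min(1,nx_1x_2)$, and $x_1x_2\ge p^\beta/P_g$ by Harris's inequality. This proves (6).

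Take $\gamma,\gamma'\in\Gamma_o$. The nodes common to their proofs form disjoint complete subtrees. Let $\mathcal J(\gamma,\gamma')$ be the set of their roots. Exactly the coins in these subtrees are shared, so by (6),
$$\frac{\Pr[\gamma,\gamma'\in L_o]}{q(o,\gamma)\,q(o,\gamma')}=\prod_{(g,\beta)\in\mathcal J(\gamma,\gamma')}\frac1{q(g,\beta)}\le\prod_{(g,\beta)\in\mathcal J(\gamma,\gamma')}\Bigl(1+\frac{P_g}{n\,p^\beta}\Bigr).$$
Expanding the product gives
$$\mathbb E[X^2]\le\sum_{\gamma\in\Gamma_o}p^\gamma\sum_{J}n^{-|J|}\Bigl(\prod_{(g,\beta)\in J}P_g\Bigr)\sum_{\gamma'}p^{\gamma'\setminus\beta_J}.$$
Here $J$ ranges over the sets of pairwise incomparable nodes in the proof of $\gamma$, and $\beta_J$ is the disjoint union of their sets. The last sum is over the $\gamma'\in\Gamma_o$ whose proof contains all nodes of $J$.

Let $O_J$ be the increasing event that the output is satisfied when the gates of $J$ are replaced by the constant $1$. The sets $\gamma'\setminus\beta_J$ are distinct and belong to $O_J$. By (4), the last sum is at most $\kappa\Pr[O_J]$. If $O_J$ holds and all gates of $J$ are satisfied, then so is the output. Harris's inequality therefore gives $\Pr[O_J]\prod_{(g,\beta)\in J}P_g\le P$.

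Finally, $\sum_Jn^{-|J|}\le(1+1/n)^n\le3$, and $\sum_\gamma p^\gamma\le\kappa P$ by (4). ∎

*Proof of Theorem 6.1.* Let $p_*=\prod_xp_x$, so that $P_g\ge p_*$ for every gate. Start with the safe rates $\rho_g=n/p_*$, and set
$$H=n\lceil\log_2(1/p_*)\rceil+1,\qquad R=\lceil30H\kappa^2/\epsilon^2\rceil,\qquad B=20n^2\kappa HR.$$
A *phase* performs $R$ independent runs and returns the average of their values. However, as soon as a pool $L_g$ has more than $B$ elements, we halve $\rho_g$ and start a new phase. We abort after $H$ phases. The running time is polynomial in the input size, $\kappa$ and $1/\epsilon$.

By (4), $\mathbb E|L_g|\le\kappa\rho_gP_g$. If $\rho_gP_g<2n$, then Markov's inequality shows that $L_g$ overflows in a given run with probability at most $2n\kappa/B$. By a union bound over phases, runs and gates, the rates remain safe throughout with probability at least $9/10$. In that case each rate stays at least $n$, so there are fewer than $H$ halvings and some phase completes.

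Consider a phase with safe rates, and imagine that its runs are completed without the size limit. By Lemma 6.2 and Chebyshev's inequality, their average is outside $(1\pm\epsilon)P$ with probability at most $1/(10H)$. A completed phase returns exactly this average. A union bound over the phases shows that the algorithm succeeds with probability at least $4/5$. ∎

## 7 Consequences

**The Classification.** Combining Proposition 4.1 with Theorems 5.1 and 6.1 gives the upper bounds of Table 1.

**Theorem 7.1.** *Let $Q$ be a homomorphism-closed MSO query whose prime witnesses have bounded treewidth. On TIDs with $N$ facts and encoding length $L$, the problem $\mathrm{PQE}(Q)$ has randomized approximation schemes with the following running times:*

1. *$N^{O(\log N)}\cdot\mathrm{poly}(L,1/\epsilon)$;*
2. *$\mathrm{poly}(L,\kappa,1/\epsilon)$;*
3. *$\mathrm{poly}(L,1/\epsilon)$, if the prime witnesses have bounded pathwidth.*

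Several notions of tractability therefore coincide.

**Corollary 7.2.** *Assume (W), and fix $c\ge1$. For a homomorphism-closed MSO query $Q$, the following are equivalent:*

1. *the prime witnesses of $Q$ have bounded treewidth;*
2. *$\mathrm{PQE}(Q)$ has an FPRAS on the TIDs with $\kappa\le(N+1)^c$;*
3. *$\mathrm{PQE}(Q)$ can be approximated within a factor $2^N$ in polynomial time on all TIDs;*
4. *a smallest subinstance satisfying $Q$ can be found in polynomial time.*

*Each of these implies a quasi-polynomial-time randomized approximation scheme on all TIDs.*

*Proof.* Each of (2)–(4) implies (1) by Theorem 3.4. By Theorem 7.1, (1) implies (2) and the last claim.

Assume (1), give the facts non-negative integer weights, and evaluate the circuit of Proposition 4.1 with $\min$ for $\vee$ and $+$ for $\wedge$. Since the circuit is read-1, this computes the least weight $\omega$ of a satisfying subinstance, and backtracking finds one. Unit weights give (4).

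For (3), discard the facts of probability $0$ and use the weights $\lceil\log_2(1/p_x)\rceil$. The query probability lies between $2^{-\omega}$ and $4^N2^{-\omega}$, so we return $2^{N-\omega}$, or $0$ if no subinstance satisfies $Q$. ∎

**Restricted Instance Classes.** Let $\mathcal H$ be a decidable class of instances containing every instance that has a homomorphism to one of its members. Examples are the DAGs, and the graphs of [AvBGM25], which allow one label per ordered pair of vertices. Theorems 3.4 and 7.1 hold for inputs from $\mathcal H$ if we only consider the prime witnesses that belong to $\mathcal H$. Indeed, the instance built in Theorem 3.4 maps to the chosen prime witness, and the prime witness used in Proposition 4.1 maps to the input.

**Unlabelled Path Queries.** Theorem 5.1 also applies in combined complexity, and it covers the two open entries of [AvBGM25, Table 1].

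**Corollary 7.3.** *Unlabelled one-way path queries and unlabelled downward tree queries have a combined FPRAS on arbitrary probabilistic graphs.*

*Proof.* A downward tree is homomorphically equivalent to its longest directed path, so consider a path with $\ell$ edges. Using layered copies of the graph, build a program that guesses either a walk of length $\ell$, or a non-empty closed walk whose length is at most the number of vertices. Either implies the query.

Conversely, take a world satisfying the query. If it has a directed cycle, then a simple cycle gives a proof that repeats no edge. Otherwise, its walk of length $\ell$ repeats no edge. So the program is read-1, and Theorem 5.1 applies. ∎

## 8 Conclusions and Future Work

We have classified homomorphism-closed MSO queries by the treewidth of their prime witnesses. Under (W), this criterion determines whether an FPRAS exists on TIDs with polynomially bounded $\kappa$. On arbitrary TIDs, it gives either a quasi-polynomial approximation scheme or hardness of even exponential-factor approximation in polynomial time.

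The main remaining question is whether read-1 circuits have an FPRAS for all probabilities. By Proposition 4.1, a positive answer would make bounded treewidth the exact FPRAS criterion on all TIDs. It also remains to determine for which query languages the criterion is decidable, and for which W[1]-hardness can be strengthened to NP-hardness. Finally, our reduction uses very small probabilities, so the classification may differ when every fact has probability $1/2$.
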